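# HERMITE ZEROS AND OPTIMAL SAMPLE SIZES IN TWO-STAGE BANDIT PROBLEMS WITH EXCHANGEABLE ARMS

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 62C10; secondary 62L05, 33C45.

*Key words and phrases.* Decision theory, bandit problems, clinical trial in stages, balanced allocation, lattice effects, Hermite polynomials, Riesz energy.

## ABSTRACT

A clinical trial compares $K$ treatments with dichotomous responses, and the apparent winner is given to the rest of $N$ patients. The success probabilities are independent and have the same prior. To first order, an optimal trial gives every arm the same number of patients, a multiple of $N^{1/2}$. We ask how the optimal sample sizes are arranged around this common value. For a large class of priors they repel one another, and their differences grow as a power of $N$. We find the power, the constant and the limiting pattern. Under the Jeffreys prior the differences have order $N^{1/4}$, and the centered and scaled sample sizes converge to the zeros of the Hermite polynomial of degree $K$. The same zeros appear on the scale $N^{1/8}$ for every smooth positive prior once $K$ is large enough. For the uniform prior this happens exactly when $K\ge4$.

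## 1. INTRODUCTION

When nothing distinguishes the treatments in a clinical trial, it is customary to give them equal numbers of patients. Decision theory lets us examine this custom. Following Anscombe (1963) and Colton (1963), suppose that $N$ patients are to be treated. Some take part in a trial, and the others receive the treatment with the highest posterior mean. The objective is the expected number of successes among all $N$.

For two Bernoulli arms, Cheng, Su and Berry (manuscript; see also 2003) find the dominant terms of the optimal sample sizes. These have order $N^{1/2}$, and they agree when the prior is symmetric. The authors read this as support for balanced randomization, and they conjecture that the order $N^{1/2}$ persists for any number of arms. Their theorem fixes each sample size only up to $o(N^{1/2})$. In this article we ask what happens inside that margin. *If the arms are indistinguishable a priori, how far apart are their optimal sample sizes, and what pattern do they form?*

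One might expect differences of a patient or two. It is a familiar fact, underlying curtailed sampling (see Hardwick and Stout 1992), that the last observation of a balanced two-armed trial can only make or break a tie. We show that ties have a much longer reach. The posterior mean of an arm lies on a grid determined by its sample size. Arms with equal sample sizes share a grid. Arms whose sample sizes differ by $d$ have grids offset, near the success rate $x$, by about $dx$ grid steps. The value of this offset can keep increasing with $d$, and it then competes with the usual quadratic cost of imbalance.

Earlier work does not reach this effect. Canner (1970) imposes equal allocation. Berry and Pearson (1985) find balance nearly optimal for certain two-point priors, and Hardwick and Stout (2002) compute optimal few-stage designs numerically. Stallard et al. (2017) extend the first-order theory to exponential families. Feit and Berman (2019) solve the symmetric two-armed normal problem, which has no grid. Komiyama et al. (2021) bound the leading term of the Bayes selection risk for $K$ Bernoulli arms under adaptive sampling. Decrouez and Hall (2013) show that lattice terms in the distribution of a sum of sample means depend on the arithmetic of the sample sizes, but their concern is the accuracy of normal approximation. We know of no earlier determination of the growth rate or the pattern of the optimal imbalance.

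Section 2 expands the risk of an allocation $(n_1,\dots,n_K)$ as a quadratic term minus a sum of pair interactions $H(n_i-n_j)$. It also gives the square-root law for the average sample size $n$. Section 3 studies $H$ and proves the main theorem. Under the conditions stated there, the ordered optimal sample sizes satisfy

$$n_{(i)}=n+\{y_i+o(1)\}\,Cn^{1/(p+1)},\qquad y_i=\sum_{j\ne i}\frac{\operatorname{sgn}(y_i-y_j)}{|y_i-y_j|^{p}},$$

with explicit $C$ and $p$. The exponent $p$ depends on the behavior of the prior at 0 and 1, and it can be 3 or any number in $(0,2)$. The Jeffreys prior gives $p=1$. Smooth positive priors with enough arms give $p=3$. For these two exponents, classical results of Stieltjes and Calogero identify the $y_i$ with multiples of the Hermite zeros.

## 2. K ARMS UNKNOWN, TWO STAGES

Fix $K\ge2$. Let $\theta_1,\dots,\theta_K$ be independent, with distribution function $F$ and density

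$$\pi(x)=x^{a-1}(1-x)^{b-1}\pi_0(x),\qquad a,b>0,$$

where $\pi_0$ is positive and infinitely differentiable on $[0,1]$. For a single arm with $S_l$ successes in $l$ observations, put

$$f_l(k)=P(S_l=k),\qquad \mu_l(k)=E(\theta\mid S_l=k),\qquad X_l=\mu_l(S_l).$$

Let $F_l$ be the distribution function of $X_l$. Since $X_l\to\theta$ almost surely, $F_l\to F$.

An allocation $\vec n=(n_1,\dots,n_K)$ has total $T=\sum n_i$, average $n=T/K$ and *spread* $D=\max n_i-\min n_i$. For $T\le N$ its worth is

$$W_2(N,\vec n,\pi)=\frac1N\Big\{T\,E\theta_1+(N-T)\,E\max_i X_{i,n_i}\Big\},$$

where $X_{i,n_i}$ is the posterior mean of arm $i$. Let $\Delta=E\max_i\theta_i-E\theta_1$. An *optimal* allocation maximizes $W_2$, or equivalently minimizes

$$L(\vec n)=T\Delta+(N-T)R(\vec n),$$

where

$$R(\vec n)=E\max_i\theta_i-E\max_iX_{i,n_i}=\int_0^1\Big(\prod_iF_{n_i}-F^K\Big)dx. \tag{2.1}$$

Call an allocation *efficient* if it minimizes $R$ among allocations with the same total. An optimal allocation with $T<N$ is efficient.

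Write $\sigma^2(x)=x(1-x)$ and $h(u)=\{u\}(1-\{u\})$, where $\{u\}$ is the fractional part of $u$. Define

$$w=\pi^2F^{K-2},\qquad c=\int_0^1\sigma^2w\,dx,\qquad H(d)=\int_0^1w(x)h(xd)\,dx\quad(d\in\mathbb Z). \tag{2.2}$$

The function $H$ is even and $H(0)=0$. Finally, let

$$\gamma=\min(Ka,2b),\qquad \varepsilon_n=\begin{cases}n^{-\gamma},&\gamma<1,\\ n^{-1}\log n,&\gamma=1,\\ n^{-1},&\gamma>1.\end{cases}$$

Lemmas 2.1 to 2.4 lead to Theorem 2.1, which reduces the comparison of allocations with a given total to the comparison of

$$Q(\vec n)=(K-1)c\sum_i\frac{(n_i-n)^2}{n_i}-\sum_{i<j}H(n_i-n_j). \tag{2.3}$$

It is essential that the error in this reduction be linear in $D$. It is then negligible beside the quadratic term on the scales found in Section 3.

Throughout, sample sizes are large, and $\asymp$ means equality up to bounded positive factors. Implied constants depend only on $\pi$, $K$ and the number $\delta$ below. The form of the prior gives

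$$F\asymp x^a,\qquad \sigma^2\pi=O(F),\qquad w\asymp x^{Ka-2}(1-x)^{2b-2},\qquad \frac{|\pi'|}{\pi}+\frac{|w'|}{w}=O(\sigma^{-2}). \tag{2.4}$$

Also $h(xd)\le2|d|\sigma^2(x)$. Hence $c$ and $H(d)$ are finite, and

$$\int_{1/n}^{1-1/n}w\,dx=O(n\varepsilon_n),\qquad H(d)=O(n\varepsilon_n)\quad\text{for }|d|\le Kn. \tag{2.5}$$

**LEMMA 2.1.** *Let $\beta=-(\sigma^2\pi)'/\pi$, a smooth function on $[0,1]$. Uniformly in $0\le k\le l$, the mean $\mu=\mu_l(k)$ satisfies $\mu\asymp(k+1)/l$, $1-\mu\asymp(l-k+1)/l$, and*

$$k=l\mu+\beta(\mu)+O(l^{-1}),\qquad f_l(k)=\frac{\pi(\mu)}{l}\Big[1+O\Big(\frac1{l\sigma^2(\mu)}\Big)\Big]. \tag{2.6}$$

*For $k<l$, $\mu_l(k+1)-\mu_l(k)=l^{-1}+O(l^{-2})$.*

**PROOF.** The posterior density is within constant factors of the Beta$(k+a,l-k+b)$ density. The latter has mean $\nu=(k+a)/(l+a+b)$ and variance at most $1/l$. Thus $\mu\asymp\nu$, $1-\mu\asymp1-\nu$, and the posterior variance is $O(1/l)$.

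The derivative of $\theta^k(1-\theta)^{l-k}\sigma^2(\theta)\pi(\theta)$ integrates to zero. This says that $k=l\mu+E[\beta(\theta)\mid S_l=k]$. Expanding $\beta$ about $\mu$ gives the first part of (2.6). Subtracting its versions for $k$ and $k+1$ gives the last assertion.

Expanding $\pi_0$ about $\nu$ gives

$$f_l(k)=\binom lk B(k+a,l-k+b)\,[\pi_0(\nu)+O(l^{-1})].$$

By Stirling's formula this equals $l^{-1}\pi(\nu)[1+O(1/(l\sigma^2(\nu)))]$. Since $\mu-\nu=O(1/l)$, (2.4) allows us to replace $\nu$ by $\mu$. $\square$

One more observation splits the atom of $X_l$ at $\mu=\mu_l(k)$ between $\mu_{l+1}(k)$ and $\mu_{l+1}(k+1)$, with conditional probabilities $1-\mu$ and $\mu$. Let $g_k=l^{-1}+O(l^{-2})$ be the distance between these two points. By the martingale property they are $\mu-\mu g_k$ and $\mu+(1-\mu)g_k$. Therefore

$$F_{l+1}(x)-F_l(x)=\begin{cases}f_l(k)(1-\mu),&\mu_{l+1}(k)\le x<\mu,\\ -f_l(k)\mu,&\mu\le x<\mu_{l+1}(k+1).\end{cases} \tag{2.7}$$

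The difference vanishes outside these intervals. The $k$th pair of intervals contributes $2f_l(k)\sigma^2(\mu)g_k$ to $\int|F_{l+1}-F_l|\,dx$.

Let $I_l=[A/l,1-A/l]$, where $A$ is a sufficiently large constant. For $x\in I_l$ let $k_l(x)=\max\{k:\mu_l(k)\le x\}$. By Lemma 2.1, $k_l(x)=lx+O(1)$.

**LEMMA 2.2.** *Let $m=l+d$ with $d\ge1$, and put $Z(x)=k_m(x)-k_l(x)-xd$. Then $Z$ is uniformly bounded on $I_l$, and there*

$$F_m-F_l=\frac{\pi}{l}\Big[Z+O\Big(\frac{|Z|}{l\sigma^2}+\frac dl\Big)\Big], \tag{2.8}$$

$$F_l=F+O(\pi/l)=F\Big[1+O\Big(\frac1{l\sigma^2}\Big)\Big]. \tag{2.9}$$

**PROOF.** For $t\ge l$ let $j_t=k_{t+1}(x)-k_t(x)$. This is 1 in the first case of (2.7) and 0 in the second. In both cases $|\mu-x|=O(1/t)$, so Lemma 2.1 gives

$$F_{t+1}(x)-F_t(x)=\frac{\pi(x)}t\,(j_t-x)\Big[1+O\Big(\frac1{t\sigma^2(x)}\Big)\Big].$$

The partial sums of $j_t-x$ are bounded because $k_t(x)=tx+O(1)$. Summation by parts therefore gives

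$$\sum_{t=l}^{m-1}\frac{j_t-x}t=\frac Zl+O\Big(\frac d{l^2}\Big).$$

Exactly $xd+Z$ of these $j_t$ equal 1, so

$$\sum_{t=l}^{m-1}|j_t-x|=2d\sigma^2(x)+(1-2x)Z.$$

These three displays prove (2.8). Taking $m=2l$ shows that $F_{2l}-F_l=O(\pi/l)$. Sum this over $l,2l,4l,\dots$ and use (2.4) to obtain (2.9). $\square$

The next lemma concerns balanced allocations. Let $r(l)=R(l,\dots,l)$.

**LEMMA 2.3.** $\displaystyle r(l)-r(l+1)=l^{-2}\Big[\binom K2c+O(\varepsilon_l)\Big].$

**PROOF.** Suppose that after $l$ observations on each arm the largest success count is $k$, and that exactly $t$ arms attain it. Write $\mu=\mu_l(k)$. After one more observation on each arm, the largest count is $k$ with probability $(1-\mu)^t$ and is $k+1$ otherwise. Hence

$$r(l)-r(l+1)=\sum_{k=0}^lg_k\sum_{t=2}^K\binom Kt f_l(k)^tP(S_l<k)^{K-t}\big[(1-\mu)-(1-\mu)^t\big].$$

The last factor is $\sigma^2(\mu)$ for $t=2$, and is $O(\sigma^2(\mu))$ for every $t$.

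Boundedly many $k$ have $\mu\notin I_l$. By Lemma 2.1, those near 0 contribute $O(l^{-Ka-2})$ and those near $l$ contribute $O(l^{-2b-2})$.

For the remaining $k$, (2.6) and (2.9) give

$$f_l(k)=O\Big(\frac{F(\mu)}{l\sigma^2(\mu)}\Big),\qquad P(S_l<k)=F(\mu)\Big[1+O\Big(\frac1{l\sigma^2(\mu)}\Big)\Big].$$

So the $k$th summand is $\binom K2l^{-3}[\sigma^2(\mu)w(\mu)+O(w(\mu)/l)]$. Since $(\sigma^2w)'=O(w)$, this equals

$$\binom K2l^{-2}\int_{\mu_l(k)}^{\mu_l(k+1)}\big[\sigma^2w+O(w/l)\big]dx.$$

Sum over $k$ and apply (2.5). The part of the integral defining $c$ that is left out is $O(l^{-\gamma})$. $\square$

To pass to unbalanced allocations we use the identity of Hurwitz (1891),

$$\frac1K\sum_iu_i^K-\prod_iu_i=\sum_{i<j}(u_i-u_j)^2P_{ij}(u_1,\dots,u_K). \tag{2.10}$$

Here each $P_{ij}$ is a homogeneous polynomial of degree $K-2$, and $P_{ij}(1,\dots,1)=1/2$. To see this, let $M_t$ be the average of $u_1^{K-t}u_2\cdots u_{t+1}$ over all permutations of the variables. The left side of (2.10) is $M_0-M_{K-1}$, and $M_t-M_{t+1}$ is the corresponding average of

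$$\tfrac12(u_1^{K-t-1}-u_2^{K-t-1})(u_1-u_2)\,u_3\cdots u_{t+2}.$$

Summing over $t$ gives (2.10), with $P_{ij}(1,\dots,1)=\frac12\binom K2^{-1}\sum_{t=0}^{K-2}(K-t-1)=\frac12$.

By (2.1) and (2.10),

$$R(\vec n)=\frac1K\sum_ir(n_i)-\sum_{i<j}\int_0^1(F_{n_i}-F_{n_j})^2P_{ij}(F_{n_1},\dots,F_{n_K})\,dx. \tag{2.11}$$

For $K=2$ this is the known identity between energy distance and Cramér distance (Székely and Rizzo 2013).

**LEMMA 2.4.** *Fix $\delta>0$ and suppose that $\min n_i\ge\delta n$. The $(i,j)$ integral in (2.11) equals*

$$\frac1{2n^2}\big[H(n_i-n_j)+O(D\varepsilon_n)\big].$$

**PROOF.** The case $n_i=n_j$ is trivial, so let the two sample sizes be $l$ and $m=l+d$ with $d\ge1$. Fix an integer $A'\ge AK/\delta$ and put $I=[A'/l,1-A'/l]$. Then $I\subset I_{n_t}$ for every $t$.

*The ends.* To the left of $I$, every $F_{n_t}$ is $O(n^{-a})$, by (2.9) and monotonicity. The integrand there is $O(n^{-(K-1)a})|F_m-F_l|$. In each of the $d$ steps from $l$ to $m$, boundedly many of the intervals in (2.7) meet this region. Each contributes $O(n^{-a-2})$ to the integral of the absolute difference. The left end therefore contributes $O(dn^{-Ka-2})$.

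To the right of $I$, every $1-F_{n_t}$ is $O(n^{-b})$. The integrand is $O(n^{-b})|F_m-F_l|$, and the same argument gives $O(dn^{-2b-2})$. The two ends also contribute $O(dn^{-\gamma})$ to $H(d)$, since $h(xd)\le2d\sigma^2(x)$.

*The middle.* By Lemma 2.2, the integrand on $I$ is

$$\frac{w}{2l^2}\Big[Z^2+O\Big(\frac{Z^2}{n\sigma^2}+\frac dn\Big)\Big]. \tag{2.12}$$

Divide $I$ into intervals $J$ of length $1/l$, and fix $y\in J$. By (2.6), $k_l(x)=\lfloor lx+\beta(x)\rfloor$ unless $lx+\beta(x)$ is within $O(1/n)$ of an integer. The same holds with $m$ in place of $l$.

As $x$ ranges over $J$, the variable $u=lx+\beta(y)$ ranges over an interval of length 1, and

$$lx+\beta(x)=u+O(1/n),\qquad mx+\beta(x)=u+yd+O(d/n).$$

Thus, outside a fraction $O(d/n)$ of $J$,

$$Z(x)=\lfloor u+yd\rfloor-\lfloor u\rfloor-yd+O(d/n).$$

The main term equals $1-\{yd\}$ on a fraction $\{yd\}$ of the interval and equals $-\{yd\}$ on the rest. Its mean square is $h(yd)$. Since $Z$ is bounded and $h$ is Lipschitz,

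$$\int_J[Z^2-h(xd)]\,dx=O(d/n)|J|,\qquad \int_J[Z^2+h(xd)]\,dx=O(d\sigma^2(y))|J|.$$

On $J$ we have $\sigma^2\asymp\sigma^2(y)$ and $w=w(y)[1+O(1/(n\sigma^2(y)))]$. Consequently the integral of (2.12) over $J$ is

$$\frac1{2l^2}\int_Jw(x)\,[h(xd)+O(d/n)]\,dx.$$

Summing over $J$, adding the ends and using (2.5) gives $(2l^2)^{-1}[H(d)+O(d\varepsilon_n)]$. Finally, $l^{-2}=n^{-2}[1+O(D/n)]$ and $H(d)=O(n\varepsilon_n)$. $\square$

**THEOREM 2.1.** *Fix $\delta>0$. Uniformly over allocations with $\min n_i\ge\delta n$,*

$$R(\vec n)=\rho(n)+\frac{Q(\vec n)+O(D\varepsilon_n)}{2n^2}, \tag{2.13}$$

*where $\rho(n)$ depends on the allocation only through $n$, and $\rho(n)\sim\binom K2c/n$.*

**PROOF.** Let $e(l)=r(l)-\binom K2c/l$ and define

$$\rho(n)=\binom K2\frac cn+e(\lfloor n\rfloor). \tag{2.14}$$

Lemma 2.3 gives $e(l+1)-e(l)=O(\varepsilon_l/l^2)$. Since $e(l)\to0$, it follows that $e(l)=o(1/l)$. It also follows that $e(n_i)=e(\lfloor n\rfloor)+O(D\varepsilon_n/n^2)$. Moreover,

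$$\sum_i\frac1{n_i}=\frac Kn+\frac1{n^2}\sum_i\frac{(n_i-n)^2}{n_i}.$$

Substitute these relations and Lemma 2.4 into (2.11). $\square$

**COROLLARY 2.1.** *Efficient allocations satisfy $D=o(n)$ as $T\to\infty$. For large $N$ every optimal allocation is efficient, and*

$$n\sim\Big[\frac{(K-1)cN}{2\Delta}\Big]^{1/2}. \tag{2.15}$$

**PROOF.** Let $\psi(x)=E\max(x,\theta_2,\dots,\theta_K)$. Jensen's inequality gives $R(\vec n)\ge E\psi(\theta)-E\psi(X_{n_1})$. The function $\psi$ is convex, and $\psi''=(F^{K-1})'$ is bounded away from zero on $[1/4,3/4]$. Each atom of $X_l$ in $[1/3,2/3]$ splits with conditional variance $\sigma^2(\mu)g_k^2\asymp l^{-2}$. So $E\psi(X_{l+1})-E\psi(X_l)$ is always nonnegative, and for large $l$ it is at least a positive multiple of $l^{-2}$. Summing over $l\ge n_1$ and using symmetry gives, for some $c_1>0$,

$$R(\vec n)\ge\frac{c_1}{1+\min n_i}. \tag{2.16}$$

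An efficient allocation has $R\le r(\lfloor n\rfloor)=O(1/n)$. Hence $\min n_i\ge\delta n$ for some fixed $\delta$, and Theorem 2.1 applies. Comparison with an allocation of spread at most 1, together with (2.5), gives $D^2/n=O(n\varepsilon_n)$. Thus $D=o(n)$ and $R\sim\binom K2c/n$.

Taking $n\asymp N^{1/2}$ achieves $L=O(N^{1/2})$. So an optimal allocation has $T=O(N^{1/2})$ and is efficient. By (2.16) its total tends to infinity. For efficient allocations in this range, $L=K\Delta n+(1+o(1))\binom K2cN/n$, and (2.15) follows. $\square$

For $K=2$, (2.15) is the symmetric case of the formula of Cheng, Su and Berry.

## 3. UNEQUAL SAMPLE SIZES, LIMITING PATTERNS

We now minimize $Q$. Lemmas 3.1 and 3.2 describe the interaction $H$, and Lemma 3.3 describes the continuous problem that arises in the limit. Put

$$H_\infty=\frac16\int_0^1w\,dx,\qquad w_*=\lim_{x\downarrow0}x^{2-\gamma}[w(x)+w(1-x)]>0.$$

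Note that $H_\infty$ is finite exactly when $\gamma>1$. With $\zeta$ the Riemann zeta function, define

$$\begin{aligned}p&=\gamma,&\kappa&=-2\zeta(-\gamma)\,w_*/\gamma&&\text{if }\gamma<2,\\ p&=3,&\kappa&=[w'(1)-w'(0)]/180&&\text{if }\gamma\ge2.\end{aligned} \tag{3.1}$$

In the first case $\kappa>0$, since $\zeta<0$ on $(-2,0)$. In the second case the derivatives are one-sided limits, and $\kappa=-\infty$ is possible. Let

$$V_p(y)=\frac{|y|^{1-p}}{p-1}\quad(p\ne1),\qquad V_1(y)=-\log|y|.$$

**LEMMA 3.1.** *If $\kappa$ is finite, then as $d\to\infty$,*

$$H(d)=B-\kappa V_p(d)+o(d^{1-p}) \tag{3.2}$$

*for a constant $B$, with $B=0$ if $p<1$ and $B=H_\infty$ if $p>1$. If $\kappa=-\infty$, then $d^2[H(d)-H_\infty]\to\infty$. Whenever $\gamma>1$, we have $H(d)\to H_\infty$ and*

$$H_\infty-H(d)=\frac1{12d^2}\int_0^1w''(x)h(xd)^2\,dx,\qquad d\ge1. \tag{3.3}$$

**PROOF.** We use the Riemann–Lebesgue lemma in Fejér's form. If $f$ is integrable and $g$ is bounded with period 1, then $\int f(x)g(xd)\,dx\to\int f\cdot\int_0^1g$. The means of $h$ and $h^2$ are $1/6$ and $1/30$. In particular, $H(d)\to H_\infty$ when $\gamma>1$.

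The function $h^2$ is continuously differentiable, and $(h^2)''=12(\frac16-h)$ away from the integers. Two integrations by parts give (3.3). The boundary terms vanish by (2.4), because $\gamma>1$.

For the next three cases write $\tilde w(x)=w(x)+w(1-x)$, so that $H(d)=\int_0^{1/2}\tilde w(x)h(xd)\,dx$.

*Case $\gamma<1$.* The substitution $u=xd$ and dominated convergence give

$$d^{\gamma-1}H(d)\to w_*\int_0^\infty u^{\gamma-2}h(u)\,du=\frac{2w_*\zeta(-\gamma)}{\gamma(\gamma-1)}. \tag{3.4}$$

The equality follows by integration by parts from the formula $\zeta(z)=z\int_0^\infty(\frac12-\{u\})u^{-z-1}du$, valid for $-1<\operatorname{Re}z<0$ (Titchmarsh 1986, §2.1).

*Case $\gamma=1$.* Here $\tilde w(x)-w_*/x$ is integrable on $(0,1/2]$, and $\int_0^{d/2}u^{-1}h(u)\,du-\frac16\log d$ converges. This proves (3.2), since $\zeta(-1)=-1/12$.

*Case $1<\gamma<2$.* Let $q(u)=\int_0^u(h-\frac16)$. This function is bounded, is $O(u)$ near 0, and vanishes at multiples of $1/2$. Also $x^{3-\gamma}\tilde w'(x)$ is bounded on $(0,1/2]$ and tends to $(\gamma-2)w_*$ at 0. Integration by parts and dominated convergence give

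$$d^{\gamma-1}[H(d)-H_\infty]=-\int_0^{d/2}d^{\gamma-3}\tilde w'(u/d)q(u)\,du\ \to\ w_*\int_0^\infty u^{\gamma-2}\big(h(u)-\tfrac16\big)du,$$

where the last integral is improper. Now

$$\int_0^1u^{\gamma-2}h\,du+\int_1^\infty u^{\gamma-2}\big(h-\tfrac16\big)du+\frac1{6(1-\gamma)}$$

is meromorphic in $0<\operatorname{Re}\gamma<2$. It equals the integral in (3.4) for $\gamma<1$, and it equals the improper integral for $\gamma>1$. So the limit is again the right side of (3.4).

*Case $\gamma\ge2$.* At distance $t$ from an endpoint, $w=t^{\alpha-2}\chi(t)$, where $\alpha\ge2$ is $Ka$ or $2b$. The function $\chi$ is positive, with $\chi'$ bounded and $\chi''$ integrable, because $b\ge1$. Hence $w''$ differs from $(\alpha-2)(\alpha-3)t^{\alpha-4}\chi(t)$ by an integrable function. That term is integrable unless $2<\alpha<3$, in which case it is negative.

So the positive part of $w''$ is integrable, and $\int w''=180\kappa$. Apply Fejér's lemma to (3.3), first truncating $w''$ from below if $\kappa=-\infty$. The result is $d^2[H_\infty-H(d)]\to\kappa/2$. $\square$

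We say that the arms *repel* if $\kappa>0$ and $H(d)<H_\infty$ for every $d\ge1$.

**LEMMA 3.2.** *The arms repel in each of the following cases:*

(i) *$\gamma\le1$;*

(ii) *$w$ is convex and not linear;*

(iii) *$b\le1$ and $K\ge K_0$, where $K_0$ depends only on $\pi$.*

**PROOF.** In case (i), $H_\infty=\infty$. Case (ii) then follows from (3.1) and (3.3). For (iii), put $u=\pi/F$ and $v=\pi'/\pi$. Differentiation gives

$$w''/w=2v'+4v^2+5(K-2)uv+(K-2)(K-3)u^2.$$

When $b\le1$, $xu$ is bounded away from zero, while $xv$ and $x^2v'$ are bounded below. Thus $v\ge-Cu$ and $v'\ge-Cu^2$, with $C$ depending only on $\pi$. It follows that

$$w''/w\ge u^2\,[(K-2)(K-3)-5C(K-2)-2C],$$

which is positive for large $K$. $\square$

The limiting problem is to minimize the energy

$$\mathcal E_p(y)=\frac12\sum_iy_i^2+\sum_{i<j}V_p(y_j-y_i),\qquad y_1\le\dots\le y_K.$$

In physics this is the harmonically confined Riesz gas (Agarwal et al. 2019). Let $z_1<\dots<z_K$ be the zeros of the Hermite polynomial of degree $K$ for the weight $e^{-x^2}$. In the next lemma, the case $p=1$ is due to Stieltjes (see Szegő 1975, §6.7) and the case $p=3$ to Calogero (1977). We include the short proof to fix the normalization.

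**LEMMA 3.3.** *For every $p>0$, $\mathcal E_p$ has a unique minimizer $y^{(p)}$. Its coordinates are distinct and sum to zero. Moreover, $y^{(1)}=z$ and $y^{(3)}=2^{-1/4}z$.*

**PROOF.** The function $V_p$ is convex on $[0,\infty)$. So $\mathcal E_p$ is strictly convex where it is finite. It is also lower semicontinuous and coercive, and therefore has a unique minimizer. Translating all coordinates shows that their sum is zero.

If two coordinates coincide and $p\ge1$, the energy is infinite. If they coincide and $p<1$, adding $t(1,2,\dots,K)$ lowers the energy by a multiple of $t^{1-p}$ at a cost of $O(t)$. So the coordinates are distinct.

Hermite's equation $f''-2xf'+2Kf=0$ gives $z_i=\sum_{j\ne i}(z_i-z_j)^{-1}$. That is, $\nabla\mathcal E_1(z)=0$. Expanding the square, in which the terms with three distinct indices cancel, gives

$$|\nabla\mathcal E_1(y)|^2+K(K-1)=\sum_iy_i^2+2\sum_{i<j}(y_i-y_j)^{-2}=2^{3/2}\mathcal E_3(2^{-1/4}y).$$

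The left side is smallest at $y=z$. $\square$

We can now state the main result. Write $n_{(1)}\le\dots\le n_{(K)}$ for the ordered sample sizes.

**THEOREM 3.1.** *Suppose that the arms repel, and let*

$$s=\Big[\frac{\kappa n}{2(K-1)c}\Big]^{1/(p+1)}.$$

*For any sequence of efficient allocations with $T\to\infty$,*

$$\frac{n_{(i)}-n}{s}\to y_i^{(p)},\qquad i=1,\dots,K. \tag{3.5}$$

*In particular, (3.5) holds for optimal allocations as $N\to\infty$, with $n$ as in (2.15). The difference between any two optimal sample sizes then has exact order $N^{1/(2p+2)}$.*

**PROOF.** Let $B_s=B$ if $p\ne1$, and let $B_s=B+\kappa\log s$ if $p=1$. For $y\in s^{-1}\mathbb Z$ define

$$G_s(y)=\frac{B_s-H(sy)}{\kappa s^{1-p}}.$$

We claim that, as $s\to\infty$,

$$G_s(y)\ge-C(1+|y|),\qquad\text{and}\qquad G_s(y_s)\to V_p(y)\ \text{ whenever }y_s\to y\in\mathbb R. \tag{3.6}$$

For $y\ne0$ the convergence is (3.2). The lower bound and the convergence at $y=0$ come from the following estimates, which hold for all integers $d$.

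- If $p<1$, then $0\le H(d)\le C|d|^{1-p}$. Hence $|G_s(y)|\le C|y|^{1-p}$.
- If $p=1$, then $H(d)\le\kappa\log(1+|d|)+C$. Hence $G_s(y)\ge-\log(|y|+1/s)-C$.
- If $p>1$, repulsion and (3.2) give $H_\infty-H(d)\ge C^{-1}(1+|d|)^{1-p}$. Hence $G_s(y)\ge C^{-1}(|y|+1/s)^{1-p}$.

Consider any sequence of allocations with $D=o(n)$, and put $y_i=(n_{(i)}-n)/s$. The choice of $s$ makes $(K-1)cs^2/n=\kappa s^{1-p}/2$. Also $\varepsilon_ns^p\to0$, because $p/(p+1)<\min(\gamma,1)$. Theorem 2.1 therefore gives

$$\frac{2n^2[R(\vec n)-\rho(n)]+\binom K2B_s}{\kappa s^{1-p}}=\Big(\frac12+o(1)\Big)\sum_iy_i^2+\sum_{i<j}G_s(y_j-y_i)+o(1)\max_i|y_i|. \tag{3.7}$$

The numbers $n+sy_i^{(p)}$ sum to $T$. Round each up or down so as to preserve this sum. For the resulting allocations, (3.7) tends to $\mathcal E_p(y^{(p)})$.

By Corollary 2.1, (3.7) also applies to efficient allocations, and for them its value is no larger. The lower bound in (3.6) shows that their vectors $y$ are bounded. The convergence in (3.6) shows that every limit point has energy at most $\mathcal E_p(y^{(p)})$. By Lemma 3.3, every limit point equals $y^{(p)}$. $\square$

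**COROLLARY 3.1.** *The following hold for efficient allocations, and hence for optimal ones.*

(i) *If $\gamma=1$, as it is for the Jeffreys prior Beta$(\frac12,\frac12)$ with any $K\ge2$, then*

$$n_{(i)}=n+\{z_i+o(1)\}\Big[\frac{w_*\,n}{12(K-1)c}\Big]^{1/2}.$$

(ii) *If $\gamma=2$ and $w$ is convex and not linear, then*

$$n_{(i)}=n+\{z_i+o(1)\}\Big[\frac{\{w'(1)-w'(0)\}\,n}{720(K-1)c}\Big]^{1/4}.$$

*Part (ii) applies to the uniform prior for $K\ge4$. It applies to every prior that is smooth and positive on $[0,1]$ for all sufficiently large $K$.*

**PROOF.** Combine Theorem 3.1 with Lemmas 3.2 and 3.3. A smooth positive prior has $a=b=1$, so $\gamma=2$, and the proof of Lemma 3.2 shows that $w''>0$ for large $K$. For the uniform prior, $w=x^{K-2}$. $\square$

The last theorem shows that these conclusions do not extend to fewer arms under the uniform prior, or to $\gamma>2$. When $\gamma>2$, $w$ vanishes at both endpoints, so $\kappa\le0$. The inequality is strict for $2<\gamma\le3$.

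**THEOREM 3.2.** *Let $\gamma\ge2$.*

(i) *If $\kappa<0$ or $w$ is linear, efficient allocations have bounded spread. This includes the uniform prior with $K=2$ or $3$.*

(ii) *If $\kappa=0$, efficient allocations have spread $o(n^{1/4})$.*

(iii) *If $K=2$ and $\gamma>2$, optimal allocations have bounded spread.*

**PROOF.** Here $\varepsilon_n=1/n$, and the quadratic term of $Q$ is $\asymp D^2/n$. Call the numbers $n_{(i+1)}-n_{(i)}$ gaps. If gaps are reduced by multiples of $K$, the total can be restored by adding one integer to all the sample sizes. If this operation turns an efficient $\vec n$ into $\vec n'$, Theorem 2.1 gives

$$Q(\vec n)\le Q(\vec n')+O(D/n). \tag{3.8}$$

(i) Suppose that $D\to\infty$ along a subsequence. We may assume that each gap either is constant or tends to infinity with constant residue modulo $K$. Replace each divergent gap by a large fixed integer with the same residue.

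If $w$ is linear, (3.3) shows that $\sum H(n_i-n_j)$ is unchanged. If $\kappa<0$, Lemma 3.1 shows that each affected term previously tended to $H_\infty$ and now has a fixed value above $H_\infty$. In both cases (3.8) gives $D^2=O(D)$, a contradiction.

(ii) Suppose that $Dn^{-1/4}$ is bounded away from zero along a subsequence. We may assume that each gap divided by $D$ converges. Fix a small $\eta>0$. Reduce each gap with a positive limit to $\eta D+O(1)$, keeping its residue. The new spread is at most $(K\eta+o(1))D$.

By (3.2), each affected value of $H$ changes by $o(D^{-2})=o(D^2/n)$. For small $\eta$, the quadratic term falls by a positive multiple of $D^2/n$. This contradicts (3.8).

(iii) We first show that $H(d_0)>H_\infty$ for some $d_0$. Let $\tau=6.283\ldots$ be the period of the cosine, and put $\hat w(m)=\int_0^1w(x)\cos(\tau mx)\,dx$. We have $w(0)=w(1)=0$ and $w'\in L^q$ for some $q>1$. By the Hausdorff–Young and Hölder inequalities, the Fourier series of $w$ converges absolutely. Evaluating it at 0 gives $\sum_{m\ge1}\hat w(m)=-\frac12\int w<0$.

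The Fourier series of $h$ gives $H_\infty-H(d)=4\tau^{-2}\sum_{k\ge1}\hat w(kd)/k^2$. Jordan's totient $J_2$ is positive and satisfies $\sum_{d\mid m}J_2(d)=m^2$. Therefore

$$\sum_{d\ge1}\frac{J_2(d)}{d^2}[H_\infty-H(d)]=\frac4{\tau^2}\sum_{m\ge1}\hat w(m)<0,$$

and $d_0$ exists.

Now suppose that optimal allocations have $D\to\infty$ along a subsequence. Choose $\vec n'$ with spread $d_0$ and total $T'\in\{T,T+1\}$. By (2.13), (2.14) and $D=o(n)$,

$$2n^2[R(\vec n')-R(\vec n)]=-c(T'-T)+Q(\vec n')-Q(\vec n)+o(1).$$

Also $L(\vec n')-L(\vec n)=(T'-T)[\Delta-R(\vec n')]+(N-T)[R(\vec n')-R(\vec n)]$. By (2.15), $(N-T)/(2n^2)\to\Delta/c$, so the terms in $T'-T$ cancel in the limit. Hence

$$\limsup\,[L(\vec n')-L(\vec n)]\le\frac\Delta c\,[H_\infty-H(d_0)]<0,$$

which contradicts optimality. $\square$

Table 3.1 evaluates these results for several beta priors. For $K=2$, (3.5) reduces to $D\sim(\kappa n/c)^{1/(p+1)}$.

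**Table 3.1**

| Prior $\pi$ | $K$ | Dominant terms of $n_{(i)}-n$ | Order of $D$ |
|---|---|---|---|
| Beta$(1,\frac14)$ | 2 | $\pm\frac12[-3\zeta(-\frac12)\,n]^{2/3}$ | $N^{1/3}$ |
| Beta$(\frac12,\frac12)$ | 2 | $\pm(n/12)^{1/2}$ | $N^{1/4}$ |
| Beta$(\frac12,\frac12)$ | 3 | $0,\ \pm(n/8)^{1/2}$ | $N^{1/4}$ |
| Beta$(1,\frac34)$ | 2 | $\pm\frac12[-5\zeta(-\frac32)\,n]^{2/5}$ | $N^{1/5}$ |
| Beta$(3,1)$ | 2 | $\pm\frac12(14n/15)^{1/4}$ | $N^{1/8}$ |
| Beta$(1,1)$ | $\ge4$ | $z_i\Big[\frac{K(K+1)(K-2)\,n}{720(K-1)}\Big]^{1/4}$ | $N^{1/8}$ |
| Beta$(1,1)$ | 2, 3 | $O(1)$ | bounded |
| Beta$(2,2)$ | 2 | $O(1)$ | bounded |

## 4. DISCUSSION

Cheng, Su and Berry tabulate two symmetric two-armed examples, Beta$(1,1)$ and Beta$(3,1)$. Both are balanced to first order, but Table 3.1 separates them. The optimal imbalance is bounded in the first and diverges in the second. Among all beta priors, its growth exponent can be arbitrarily close to $1/2$, the exponent of the trial size itself.

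With many arms, the outcome is decided by the behavior of the prior near $\theta=1$. Fix the prior and take $K$ large. The spread has order $N^{1/(4b+2)}$ for $b<1$ and order $N^{1/8}$ for $b=1$. It is $o(N^{1/8})$ for $b>1$. The exponent jumps from $1/6$ to $1/8$ at $b=1$ because the coefficient in the first line of (3.1) vanishes at the zero $\zeta(-2)=0$.

The gain from imbalance is of lower order than the total loss, which has order $N^{1/2}$. Suppose that the arms repel, and compare an optimal allocation with the most nearly balanced one of the same total. By (2.13), (2.15) and (3.7), the expected number of additional successes has order $N^{(1-\gamma)/(2+2\gamma)}$ for $\gamma<1$ and order $\log N$ for $\gamma=1$. It is bounded for $\gamma>1$. The constants for smooth priors are small, so the Hermite pattern is visible for them only in large trials. Randomization remains available: if the optimal sample sizes are assigned to the treatments by a random permutation, every trial patient has probability $1/K$ of receiving each treatment.

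Theorem 3.1 uses only efficiency. It therefore also describes the best nonadaptive division of a fixed budget for minimizing Bayes simple regret, however that budget was chosen.

Some cases remain open. We have not found the exact order of the spread when the arms do not repel and Theorem 3.2(i) and (iii) do not apply. For $K\ge3$, groups of nearly equal sample sizes might then repel as units. We have also assumed independent arms, on which the product formula (2.1) depends. Hierarchical priors, which are exchangeable but dependent, would need a different argument.

## REFERENCES

Agarwal, S., Dhar, A., Kulkarni, M., Kundu, A., Majumdar, S. N., Mukamel, D. & Schehr, G. (2019). Harmonically confined particles with long-range repulsive interactions. *Phys. Rev. Lett.* **123** 100603.

Anscombe, F. J. (1963). Sequential medical trials. *J. Amer. Statist. Assoc.* **58** 365–383.

Berry, D. A. & Pearson, L. (1985). Optimal designs for clinical trials with dichotomous responses. *Statistics in Medicine* **4** 497–508.

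Calogero, F. (1977). Equilibrium configuration of the one-dimensional $n$-body problem with quadratic and inversely quadratic pair potentials. *Lett. Nuovo Cimento* **20** 251–253.

Canner, P. L. (1970). Selecting one of two treatments when the responses are dichotomous. *J. Amer. Statist. Assoc.* **65** 293–306.

Cheng, Y., Su, F. & Berry, D. A. Asymptotic optimal group sequential strategies in two-armed bandit problems. Manuscript.

Cheng, Y., Su, F. & Berry, D. A. (2003). Choosing sample size for a clinical trial using decision analysis. *Biometrika* **90** 923–936.

Colton, T. (1963). A model for selecting one of two medical treatments. *J. Amer. Statist. Assoc.* **58** 388–400.

Decrouez, G. & Hall, P. (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. *Bernoulli* **19** 1268–1293.

Feit, E. M. & Berman, R. (2019). Test & roll: Profit-maximizing A/B tests. *Marketing Science* **38** 1038–1058.

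Hardwick, J. & Stout, Q. F. (1992). Optimal adaptive equal allocation rules. *Computing Science and Statistics* **24** 597–601.

Hardwick, J. & Stout, Q. F. (2002). Optimal few-stage designs. *J. Statist. Plann. Inference* **104** 121–145.

Hurwitz, A. (1891). Über den Vergleich des arithmetischen und des geometrischen Mittels. *J. Reine Angew. Math.* **108** 266–268.

Komiyama, J., Ariu, K., Kato, M. & Qin, C. (2021). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.

Stallard, N., Miller, F., Day, S., Hee, S. W., Madan, J., Zohar, S. & Posch, M. (2017). Determination of the optimal sample size for a clinical trial accounting for the population size. *Biometrical Journal* **59** 609–625.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Székely, G. J. & Rizzo, M. L. (2013). Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference* **143** 1249–1272.

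Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press.
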